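# Sampled-Data Washout Control with Analog Filters: A Determinant Sign Decides Solvability for Compact Families of Individually Stabilizable Minimal Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when one time-invariant controller can drive an uncertain affine plant to its unknown unforced equilibrium, with vanishing input, from aperiodic output samples. The plant ranges over a compact set of controllable and observable models. Each is assumed stabilizable under the given sampling bounds when its model, state and equilibrium are known. The controller consists of stable linear analog filters, which are part of the design, and a continuous, possibly nonlinear, update law that reads the elapsed sampling interval. We prove that global exponential stabilization is possible if and only if the determinant of the state matrix is nonzero and of constant sign. No common stabilizer is assumed, and the worst-case decay rate of model-based sampled state feedback can be approached arbitrarily closely. An analogous criterion holds for set-point regulation. We also give a planar family that passes the test, although no locally Lipschitz time-invariant continuous-time controller and no linear update law can handle it.

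## 1. Introduction

### 1.1 Motivation and Background

A washout controller stabilizes an equilibrium without knowing its location and applies no input once the plant has reached it. Delayed feedback (Pyragas, 1992) and washout filters (Hassouneh et al., 2004) are the classical instances. Their best-known limitation involves the parity of the number of real unstable modes (Ushio, 1996; Hassouneh et al., 2004), which for a continuous-time plant is read from the sign of $\det A$. Integral control has a parallel limitation: the determinant of the steady-state gain must not change sign (Morari, 1985).

Giorgetti et al. (2025) formulated washout control of uncertain plants under aperiodic sampling as a hybrid stabilization problem. They characterized the linear state-feedback controllers that solve it and derived sufficient matrix inequalities for design. Their results do not determine which uncertain *plants* admit a solution, and they leave output feedback for future work.

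When the equilibrium is known, switching controllers stabilize arbitrary compact families of stabilizable plants (Fu and Barmish, 1986). In discrete time this can be done with a prescribed rate by a time-invariant but discontinuous state feedback (Shakouri et al., 2026). Adaptive noninvasive schemes exist for fully actuated plants with known input gain (Rezaee and Renson, 2023). For continuous time-invariant controllers, however, topology intervenes. A stable vector field has a prescribed degree (Krasnosel'skii and Zabreiko, 1984), and a family of such fields must be null-homotopic (Kvalheim, 2025). One would therefore expect the sign condition to be only the first of many obstructions.

### 1.2 Contributions

We consider compact families of minimal plants, each stabilizable on its own under the given sampling bounds. Our controllers have analog filters and a continuous update law that reads the timer. In this setting we prove that the sign condition is the only obstruction (Theorem 1). The result uses output feedback, keeps the given sampling bounds, and loses arbitrarily little of the decay rate. It covers washout and integral control at once.

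The expected higher obstruction does exist in continuous time and for linear update laws (Proposition 3). Nonlinear sampled-data feedback avoids it by a discrete mechanism: whenever the loop is close to stalling, the logarithm of the norm of an internal state acts as a clock.

Section 2 states the problem and Section 3 the main results. Section 4 constructs the controller, and Section 5 treats an example.

### 1.3 Notation

We write $(x,y)$ for a stacked vector, $|\cdot|$ for the Euclidean norm, $|\cdot|_{\mathcal A}$ for the distance to $\mathcal A$, $M^\dagger$ for the pseudoinverse, and $\mathbf 1_l$ for the $l$-th basis vector. Homogeneous means positively homogeneous of degree one. Given $(A,B)$, set

$$F_h=e^{Ah},\qquad \Gamma_h=\int_0^he^{At}dt,\qquad G_h=\Gamma_hB,$$

so that $F_hx+G_hv=x+\Gamma_h(Ax+Bv)$.

### 1.4 Preliminaries on hybrid systems and degree

Hybrid solutions $\phi(t,j)$ are understood as in Goebel et al. (2012). A compact set $\mathcal A$ is *globally exponentially stable* (GES) if maximal solutions are complete and $|\phi(t,j)|_{\mathcal A}\le ce^{-c'(t+j)}|\phi(0,0)|_{\mathcal A}$ for some $c,c'>0$.

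For a continuous self-map of $\mathbb R^N$ with bounded zero set, $\deg$ denotes the Brouwer degree on a large ball. We use two facts.

**Fact 1** (Zabreiko and Krasnosel'skii, 1971; Steinlein, 1972). If $f:\mathbb R^N\to\mathbb R^N$ is continuous, $j$ is prime, and the fixed points of $f^j$ form a bounded set, then $\deg(\mathrm{id}-f^j)\equiv\deg(\mathrm{id}-f)$ modulo $j$.

**Fact 2.** If $\Gamma_h$ is singular, then $x^+=F_hx+G_hv$ conserves a nonzero linear functional of $x$ whatever the input. Otherwise $\det\Gamma_h>0$.

The first claim follows by taking a left null vector of $\Gamma_h$. For the second, a real eigenvalue of $A$ contributes a positive factor to $\det\Gamma_h$, and the other eigenvalues contribute conjugate pairs.

## 2. Problem Statement

### 2.1 Problem setting

The plant is

$$\dot x=Ax+Bu+d,\qquad y=Cx+d_y, \tag{1}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $y\in\mathbb R^{n_y}$. The constants $d,d_y$ and the triple $p=(A,B,C)\in\mathcal P$ are unknown. If $C$ has full row rank, $d_y$ can be removed by shifting $x$. The goal is to bring the plant to rest with

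$$e:=H_yy+H_uu=0,$$

where $H=[H_y\ \ H_u]$ is known and has $m$ independent rows. *Washout control* is the case $H=[0\ \ I]$. *Set-point regulation* is the case $n_y=m$, $H=[I\ \ 0]$, with the reference absorbed into $d_y$. Define

$$R_p:=\begin{bmatrix}A&B\\H_yC&H_u\end{bmatrix}.$$

In the washout case, $\det R_p=\det A$.

The sampling intervals vary arbitrarily in $[T_1,T_2]$, where $0<T_1\le T_2$. Fix $\gamma\in(0,1]$.

**Assumption 1.** The set $\mathcal P$ is compact, and its elements are controllable and observable.

**Assumption 2.** For each $p\in\mathcal P$ there are $c_p>0$, $\gamma_p\in(0,\gamma)$ and a causal strategy for $x_{k+1}=F_{h_k}x_k+G_{h_k}v_k$ such that

$$|x_k|+|v_k|\le c_p\gamma_p^k|x_0|$$

for all $x_0$ and all $h_k\in[T_1,T_2]$. The strategy may use $p$, the states $x_0,\dots,x_k$ and the past intervals.

Assumption 2 concerns one known plant at a time. With $\gamma=1$, it follows from Assumption 1 when $T_2$ is small enough, by holding the linear-quadratic feedback of each plant.

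The controller has a memory $\xi$, a held vector $q$, an input filter and an output filter:

$$\dot w=A_ww+B_wq,\qquad u=C_ww+D_wq,\qquad \dot r=A_rr+B_ry. \tag{2}$$

The matrices $A_w$ and $A_r$ are Hurwitz. All controller variables range over Euclidean spaces and have arbitrary initial values.

### 2.2 Hybrid modeling

The closed loop has state $(w,x,r,\xi,q,\tau)$. While $\tau\in[0,T_2]$, it may flow according to (1), (2), $\dot\xi=0$, $\dot q=0$ and $\dot\tau=1$. When $\tau\in[T_1,T_2]$, it may jump according to

$$(\xi^+,q^+)=g(\xi,q,w,r,y,\tau),\qquad\tau^+=0, \tag{3}$$

with $w,x,r$ unchanged. If $g$ is continuous, the hybrid basic conditions hold and maximal solutions are complete. The controllers of Giorgetti et al. (2025) correspond to $y=x$, no filters, and $g$ linear and independent of $\tau$.

**Problem 1.** Find filters (2) and a continuous map $g$ such that, for every $p\in\mathcal P$ and every $d,d_y$, some nonempty compact set

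$$\mathcal A\subset\{Ax+Bu+d=0,\ e=0\}$$

is GES for the closed loop.

## 3. Main Results

We begin with the necessary condition, which needs neither assumption.

**Proposition 1.** *If Problem 1 is solvable, then $\det R_p$ is nonzero and has the same sign for all $p\in\mathcal P$.*

*Proof.* Sample with period $h=T_1$, and put $X=(w,x,r)$ and $\eta=(\xi,q)$. Let $\bar w(q)$, $\bar u(q)$ and $\bar r(y)$ be the rest values of (2) for constant $q$ and $y$. The map

$$\Psi(\eta,y):=\eta-g(\eta,\bar w(q),\bar r(y),y,h)$$

does not depend on $p$. If $\Psi(\eta,y)=0$, then the choice $x=0$, $d=-B\bar u(q)$, $d_y=y$ gives a solution with constant $(X,\eta)$. This solution must lie in $\mathcal A$. Hence

$$\Psi(\eta,y)=0\ \Longrightarrow\ (y,\bar u(q))\in\ker H. \tag{4}$$

Define $M_p:\mathbb R^n\times\ker H\to\mathbb R^{n+n_y}$ by

$$M_p(x,y,u)=(Ax+Bu,\ y-Cx).$$

Since $\mathcal A$ is nonempty for all $d,d_y$, this map is onto, hence invertible. Compute the determinant of $(x,y,u)\mapsto(Ax+Bu,\,y-Cx,\,H(y,u))$ in two ways, by splitting off $\ker H$ and by eliminating $y$. This shows that $\det M_p$ is a fixed nonzero multiple of $\det R_p$.

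Now set $d=0$ and $d_y=0$, and let $f$ map $(X,\eta)$ from just after one jump to just after the next. Take a ball whose interior contains the projection of $\mathcal A$. By GES, it contains all periodic points of $f$, and $f^j$ maps it into its interior for all large $j$. Thus $\deg(\mathrm{id}-f^j)=1$ for all large $j$, and Fact 1 gives $\deg(\mathrm{id}-f)=1$.

Write the flow as $\dot X=\mathbf AX+\mathbf Bq$. The $X$-component of $\mathrm{id}-f$ is $-\boldsymbol\Gamma(\mathbf AX+\mathbf Bq)$, where $\boldsymbol\Gamma=\int_0^he^{\mathbf At}dt$. GES excludes a conserved functional, so $\det\boldsymbol\Gamma>0$ by Fact 2.

Where this component vanishes, $X$ is constant along the flow, $w=\bar w(q)$ and $r=\bar r(Cx)$. Substituting these values into the remaining equations, along straight lines, leaves the zero set unchanged. We then drop the factor $-\boldsymbol\Gamma$ and the equations for $w$ and $r$, and adjoin the variable $y$ with the equation $y-Cx=0$. These operations multiply the degree by a sign independent of $p$. Therefore

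$$(x,y,\eta)\mapsto\big(Ax+B\bar u(q),\ y-Cx,\ \Psi(\eta,y)\big) \tag{5}$$

has the same degree, $+1$ or $-1$, for all $p$.

Let $\Pi$ be the orthogonal projector onto $\ker H$. In the first two components of (5), move $(y,\bar u)$ linearly to $\Pi(y,\bar u)$. By (4), the zero set does not change. The result is $\operatorname{diag}(M_p,I)$ composed with

$$(x,y,\eta)\mapsto\big(x,\ \Pi(y,\bar u(q)),\ \Psi(\eta,y)\big),$$

which is independent of $p$. Hence the sign of $\det M_p$ is constant. ∎

Our main result is the converse.

**Theorem 1.** *Under Assumptions 1 and 2, Problem 1 is solvable if and only if $\det R_p$ is nonzero and of constant sign on $\mathcal P$. In that case $g$ can be chosen locally Lipschitz and such that*

$$|\phi(t,j)|_{\mathcal A}\le c\,\bar\gamma^{\,j}\,|\phi(0,0)|_{\mathcal A}$$

*along all solutions, with $c>0$ and $\bar\gamma<\gamma$ independent of $p$, $d$ and $d_y$.*

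Necessity is Proposition 1. Sufficiency is proved in Section 4.

**Remark 1.** For washout control, the condition says that $A$ is nonsingular and that the parity of its number of positive real eigenvalues is known. If $\mathcal P$ is connected, as it is under norm-bounded uncertainty, only nonsingularity remains. For set-point regulation of stable plants, the condition is Morari's sign condition on $\det(-CA^{-1}B)$. Under Assumptions 1 and 2, both classical conditions are thus sufficient in the class (2)–(3).

**Remark 2.** The theorem is an existence result. We do not estimate the overshoot $c$, the Lipschitz constant of $g$ or the order of the output filter, and these may be very large.

## 4. Controller Design

The filters will be chosen so that any change of $q$ reveals the plant and its deviation from equilibrium. A model-based law can then be applied whenever $q$ has just moved. When $q$ stands still, a model-free law must be used, and continuity forces us to interpolate between the two. The difficulty is that the loop may almost stall during this interpolation. We confine such stalls to a thin cone and show that they end after a bounded number of samples.

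Throughout this section, Assumptions 1 and 2 and the sign condition hold.

### 4.1 Normalization and model-based feedback

Since $R_p$ is invertible, there is a unique rest point $(x^*,u^*)$ with $e=0$. Signals are measured as deviations from their rest values unless stated otherwise.

Fix $a>\max_{\mathcal P}\|A\|$ with $e^{-aT_1}<\gamma$. Let $\mathcal O=(C,CA,\dots,CA^{n-1})$ be the observability matrix, which has $\nu=nn_y$ rows. In Sections 4.1 and 4.2 we replace $x$ by $\mathcal Ox\in\mathbb R^\nu$ and $(A,B,C)$ by

$$\big(\mathcal OA\mathcal O^\dagger-a(I-\mathcal O\mathcal O^\dagger),\ \ \mathcal OB,\ \ C\mathcal O^\dagger\big). \tag{6}$$

This changes coordinates and adds decoupled modes at $-a$, so it preserves Assumption 2 and the sign condition. The triple (6) is continuous in $p$ and invariant under similarity. It therefore depends only on the transfer matrix $\mathcal G_p$. So does $T_p:=(0,CB,\dots,CA^{n-2}B)$. The laws constructed below depend on $p$ only through these matrices.

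**Lemma 1.** *There is a continuous feedback $\kappa(p,x)$, homogeneous in $x$, with the following property. For $\chi=(x,v)$ put*

$$\Phi_h(\chi)=(x^+,\kappa(p,x^+)),\qquad x^+=F_hx+G_hv.$$

*Then every sequence $\chi_{k+1}=\Phi_{h_k}(\chi_k)$ with $h_k\in[T_1,T_2]$ satisfies $|\chi_k|\le c\gamma_0^k|\chi_0|$, where $c$ and $\gamma_0\in(0,\gamma)$ are independent of $p$.*

The proof is in the appendix. We omit the argument $p$ from now on. Write $\mathrm{id}-\Phi_{T_1}=(D_1,D_2)$, so that $D_1(\chi)=-\Gamma_{T_1}(Ax+Bv)$, and let $e(\chi)=H_yCx+H_uv$. Three properties follow.

- **(P1)** Each $\Gamma_h$ has positive determinant, by Fact 2. In particular, $x^+=x$ if and only if $D_1(\chi)=0$.
- **(P2)** If $\chi=\sigma\Phi_h(\chi)$ with $\sigma\in[0,1]$, then $\chi=0$. Otherwise homogeneity would give an orbit that does not decay.
- **(P3)** The linear map $(D_1,e)=\operatorname{diag}(-\Gamma_{T_1},I)R_p$ is invertible, and its determinant has constant sign.

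By (P3), there is a fixed diagonal sign matrix $E$ such that $N_p:=E\,(D_1,e)$ has positive determinant for all $p$.

### 4.2 A reference loop

We first design a loop that may use $p$ and $x$, but only when the held vector has just changed.

**Matrix paths.** Each $N_p$ can be joined to $I$ through invertible matrices. By compactness, there are finitely many such paths $P_i:[0,1]\to GL_{\nu+m}$, with $P_i(1)=I$, such that every $p$ has an index $i(p)$ for which

$$\|N_p-P_i(0)\|\le\tfrac12\min_\sigma\|P_i(\sigma)^{-1}\|^{-1}.$$

Choose disjoint closed arcs $I_i$ of positive length in $\mathbb R/\mathbb Z$, and a continuous partition of unity with $\pi_i=1$ on $I_i$. Put

$$L(\sigma,\varphi)=\sum_i\pi_i(\varphi)\big[P_i(\sigma)+(1-\sigma)(N_p-P_i(0))\big].$$

Then $L(0,\varphi)=N_p$ and $L(1,\varphi)=I$. For $\varphi\in I_{i(p)}$, the matrix $L(\sigma,\varphi)$ has a uniformly bounded inverse.

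**An internal state.** Let $z=(\zeta,z_0)\in\mathbb R^{\nu+m}\times\mathbb R$, and let $\mathbf n=(0,1)$ be the last basis vector. Two parameters $\varepsilon,\beta\in(0,1)$ will be fixed below. Set

$$\lambda=\frac{1+\varepsilon}{1-\varepsilon},\qquad \varphi(z)=\frac{\log|z|}{\log\lambda}\ \bmod 1.$$

For $\sigma\in[0,1]$, define $J_\sigma(z)$ by moving $z$ along its meridian, at constant norm, so that its angle $\vartheta$ with $\mathbf n$ becomes

$$\min\{\pi,\ (1-\sigma+\sigma\pi/\beta)\vartheta\}.$$

This map is continuous, $J_0=\mathrm{id}$, and $J_1(z)=-|z|\mathbf n$ whenever $\vartheta\ge\beta$.

**Six phases.** Let $s=(x,v,z)$. We define an update $s\mapsto s^+$ for each $\theta\in[0,6]$, always with $x^+=F_hx+G_hv$. Phase $i$ is the range $\theta\in[i-1,i]$, in which we put $\sigma=\theta-i+1$.

In phases 1–3, set $v^+=v-\Delta_v$, $\zeta^+=\zeta-E\Delta_\zeta$ and $z_0^+=0$, where:

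1. $\Delta_v=e(\chi)$ and $\Delta_\zeta=\zeta-\sigma\Phi_{T_1}(\zeta)$.
2. $\Delta_v=\mathsf c\alpha_1+\mathsf s\alpha_2$ and $\Delta_\zeta=(D_1(\zeta),\ \mathsf c\alpha_2-\mathsf s\alpha_1)$. Here $\mathsf c=\cos\frac{\pi\sigma}2$, $\mathsf s=\sin\frac{\pi\sigma}2$, $\alpha_1=e(\mathsf c\chi-\mathsf s\zeta)$ and $\alpha_2=D_2(\mathsf s\chi+\mathsf c\zeta)$.
3. $\Delta_v=(1-\sigma)D_2(\chi)+\sigma(v-\kappa(x^+))$ and $\Delta_\zeta=(D_1(\zeta),e(\zeta))$.

In phases 4–6, set $v^+=\kappa(x^+)$ and $z^+=z-\Delta_z$, where:

4. $\Delta_z=\operatorname{diag}(N_p,1)\,J_\sigma(z)$.
5. $\Delta_z=\operatorname{diag}\big(L(\sigma,\varphi(z)),1\big)\,J_1(z)$, with $\Delta_z=0$ at $z=0$.
6. $\Delta_z=J_{1-\sigma}(z)$.

Phase 2 adapts the rotation used in Whitehead's lemma in K-theory. The formulas agree at the junctions. At $\theta=0$ the law is model-free:

$$v^+-v=-e(\chi),\qquad \zeta^+-\zeta=-E\zeta,\qquad z_0^+=0. \tag{7}$$

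At $\theta=6$ it is $\chi^+=\Phi_h(\chi)$, $z^+=0$.

Call a step *exceptional* if it is in phase 5, $z\ne0$ makes an angle less than $\beta$ with $\mathbf n$, and $\varphi(z)\notin I_{i(p)}$. All other steps are *regular*.

**Lemma 2.** *There are $c_1,c_2>0$, independent of $p,h,\theta,\varepsilon,\beta$, such that $|s^+|\le c_2|s|$ at every step and $|s^+-s|\ge c_1|s|$ at every regular step.*

*Proof.* The upper bound holds because $J_\sigma$ preserves norms and $L$ is bounded.

Phases 1–3 are continuous, homogeneous and independent of $\varepsilon,\beta$. By compactness, it suffices to show that $s^+=s$ implies $s=0$. At such a point, $D_1(\chi)=0$ by (P1).

- In phase 1, (P3) gives $\chi=0$ and (P2) gives $\zeta=0$.
- In phase 2, $\alpha_1=\alpha_2=0$, and $D_1$ vanishes on $\chi$ and $\zeta$. Thus $\mathsf c\chi-\mathsf s\zeta=0$ by (P3), and $\mathsf s\chi+\mathsf c\zeta=0$ by (P2).
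- In phase 3, $v-\kappa(x^+)=D_2(\chi)$. Thus $\chi=0$ by (P2), and $\zeta=0$ by (P3).

In phases 4–6, (P2) and compactness bound $|\chi^+-\chi|$ below by a multiple of $|\chi|$. At a regular step, $|\Delta_z|$ is bounded below by a multiple of $|z|$. In phase 5 this is because either $\Delta_z=-|z|\mathbf n$ or $L$ has a uniformly bounded inverse. ∎

**Closing the loop.** The held vector is $q=(v,z,o)$, where $o$ records the motion of the plant:

$$o^+=(x^++T_pv,\ v). \tag{8}$$

For a plant driven by the constant input $v$, this equals $(y,\dot y,\dots,y^{(n-1)},v)$ at the end of the interval.

Let $\Theta$ be continuous and nondecreasing, equal to $0$ on $[0,(1-\beta)\varepsilon]$ and to $6$ on $[(1+\beta)\varepsilon,\infty)$. The *reference loop* has state $(x_k,q_k,q_{k-1})$ and performs step $k$ with

$$\theta_k=\Theta\big(|q_k-q_{k-1}|/|s_k|\big). \tag{9}$$

If $s_k=0$, then $s_{k+1}=0$ for every $\theta$. The upper bound in Lemma 2 therefore shows that the loop is continuous. It also commutes with multiplication by $\lambda$.

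**Proposition 2.** *For suitable $\varepsilon$ and $\beta$, all trajectories of the reference loop satisfy*

$$|x_k|+|q_k|\le c\gamma_0^k(|x_0|+|q_0|),$$

*with $c$ independent of $p$ and of the sampling sequence.*

*Proof.* We may assume $s_k\neq0$ at the steps considered, since $s$ remains zero once it vanishes. By (8), for $k\ge1$ the vector $s_k$ is a linear function of $q_k$ that does not depend on $k$. After enlarging $c_2$,

$$|s_{k+1}-s_k|\le c_2|q_{k+1}-q_k|,\qquad k\ge1. \tag{10}$$

Fix $\varepsilon$ so that $1/\varepsilon\ge2$ is an integer and

$$2\varepsilon\le c_1/c_2^2,\qquad \gamma_*:=\gamma_0(1+2c_2\varepsilon)<1.$$

*One regular step suffices.* If step $k\ge1$ is regular, then Lemma 2 and (10) give

$$|q_{k+1}-q_k|\ge(c_1/c_2^2)|s_{k+1}|\ge2\varepsilon|s_{k+1}|.$$

Hence $\theta_{k+1}=6$, and step $k+1$ is regular too. By induction, $\theta=6$ from then on, and Lemma 1 gives the decay. It remains to bound the index of the first regular step uniformly.

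*An irrational rotation.* The numbers $-\log(1-\varepsilon)/\log\lambda$ and $-\log(1+\varepsilon)/\log\lambda$ differ by one. Call the first $\alpha$. With $j=1/\varepsilon$,

$$\alpha=\log\frac j{j-1}\Big/\log\frac{j+1}{j-1}.$$

This number is irrational, because a prime factor of $j$ divides neither $j-1$ nor $j+1$. So there is $K$ such that any $K$ consecutive points of any orbit of the rotation by $\alpha$ meet the middle third of every arc $I_i$.

*Exceptional steps follow this rotation.* Suppose that steps $1,\dots,K_0+K$ are all exceptional, with $K_0\ge2$. Since $0<\theta_k<6$ at these steps,

$$(1-\beta)\varepsilon|s_k|\le|q_k-q_{k-1}|\le(1+\beta)\varepsilon|s_k|. \tag{11}$$

Together with (10), this gives $|s_{k-1}|\le(1+2c_2\varepsilon)|s_k|$ for $k\ge2$. Meanwhile $\chi$ evolves by $\Phi_{h_k}$. Thus, for $2\le k\le K_0+K$,

$$|\chi_k|+|o_k|\le c\gamma_0^k|s_1|\le c\gamma_*^k|s_k|.$$

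Put $b=\beta+\gamma_*^{K_0}$. Below, $b$ is small and the implied constants are independent of $p$, $\beta$, $K_0$ and the trajectory. Each $z_k$ lies within angle $\beta$ of $\mathbf n$. So for $K_0\le k\le K_0+K$,

$$q_k=(0,|z_k|\mathbf n,0)+O(b)|z_k|,\qquad |s_k|=(1+O(b))|z_k|.$$

Substituting into (11) yields, for $K_0<k\le K_0+K$,

$$|z_{k-1}|/|z_k|=1\pm\varepsilon+O(b).$$

Whichever sign occurs,

$$\varphi(z_k)=\varphi(z_{k-1})+\alpha+O(b)\pmod 1.$$

Choose $K_0$ large and $\beta$ small, so that the error accumulated in $K$ steps is less than a third of the length of each arc. Then $\varphi(z_k)\in I_{i(p)}$ for one of these $k$, and that step is regular. This contradiction shows that a regular step occurs among steps $1,\dots,K_0+K$. Until then $|s|$ grows by a uniformly bounded factor, which proves the estimate. ∎

### 4.3 The filters

We return to the original plant coordinates. For each component $q_i$ of $q$, each $l\le m$ and each $j\le2n$, choose a number $a_{ilj}\ge a$, all distinct. With $\delta\in(0,1]$, the input filter is

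$$\dot w_{ilj}=a_{ilj}(q_i-w_{ilj}),\qquad u=v+\delta\sum_{i,l,j}(q_i-w_{ilj})\mathbf 1_l. \tag{12}$$

The output filter is a low-pass bank, as is customary in continuous-time identification:

$$\dot r_j=(a+j)(y-r_j),\qquad j=1,\dots,M. \tag{13}$$

To choose $M$, consider scalar functions $f$ annihilated by

$$\partial\,\det(\partial I-A_1)\det(\partial I-A_2)\prod_{i,l,j}(\partial+a_{ilj}),\qquad \partial=d/dt, \tag{14}$$

where $A_1,A_2$ come from $\mathcal P$. There is an $M$ such that, for all these $f$ and all $h\in[T_1,T_2]$,

$$\int_0^he^{(a+j)t}f(t)\,dt=0\ \text{ for } j=1,\dots,M\quad\Longrightarrow\quad f=0. \tag{15}$$

Otherwise, normalize the initial data of a counterexample for each $M$ and pass to a convergent subsequence. The limit is a nonzero analytic function for which all the integrals vanish, contrary to the Weierstrass theorem in the variable $e^t$. Note that $M$ does not depend on $\delta$.

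A *record* lists the values of $(w,r,y)$ at three consecutive sampling instants and the two vectors $q$ held in between. Each $(y^\circ,u^\circ)\in\ker H$ defines a constant *rest record*, given by

$$y=r_j=y^\circ,\quad v=u^\circ,\quad z=0,\quad o=(y^\circ,0,\dots,0,u^\circ),\quad w_{ilj}=q_i.$$

These formulas also define the rest values of the controller variables. Rest records form a subspace independent of $p$. Let $\rho$ be the projection of a record onto its orthogonal complement $\mathcal V$. Then $\rho$ is the same in actual and in deviation variables, so the controller can compute it.

An *experiment* is a tuple $(p,h,h',\omega)$. Here $h,h'\in[T_1,T_2]$ are the two intervals, and $\omega$ lists the initial deviation of $(w,x,r)$ and the deviations of the two held vectors, all arbitrary. The *increment* of the experiment is $q^+-q$, where $q$ is the second held vector and:

- $(v^+,z^+)$ is computed by the reference loop from the state at the middle instant, the two held vectors and the interval $h'$;
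- $o^+$ is the left limit of $(y,\dot y,\dots,y^{(n-1)},v)$ at the last instant.

The increment is continuous in the experiment, and it is multiplied by $\lambda$ when $\omega$ is.

**Lemma 3.** *(a) For fixed $(p,h,h')$, the linear map $\omega\mapsto\rho$ is injective. (b) Experiments with the same $(\rho,h,h')$ have the same increment.*

*Proof.* Take two experiments with the same $(\rho,h,h')$. Their records differ by the rest record of some $(y^\circ,u^\circ)\in\ker H$. By (12), the signals $q_i-w_{ilj}$ coincide and the inputs differ by $u^\circ$. On each interval, the components of $y_1-y_2-y^\circ$ are annihilated by (14). By (13), their integrals in (15) vanish. So the outputs differ by $y^\circ$ throughout.

(a) If $\rho=0$, compare with the experiment $\omega=0$. Then $y\equiv y^\circ$ and $u\equiv u^\circ$. Observability gives $\dot x=0$, so $R_p(x,u^\circ)=0$. Hence $x$, $u^\circ$ and $y^\circ$ vanish, and so does $\omega$.

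(b) The vectors $o^+$ of the two experiments differ by $(y^\circ,0,\dots,0,u^\circ)$, as do the vectors $o$. So the increments of $o$ agree. If the two held vectors are equal, the other increments are given by (7). They agree because $H(y^\circ,u^\circ)=0$.

Suppose instead that some $q_i$ changes at the middle instant. Then, for every $l$ and $j$, the signal $q_i-w_{ilj}$ is a nonzero multiple of $e^{-a_{ilj}t}$ on at least one of the two intervals. Since $-a_{ilj}$ is not an eigenvalue of either plant, comparing the coefficients of this exponential in the outputs gives

$$\mathcal G_{p_1}(-a_{ilj})\mathbf 1_l=\mathcal G_{p_2}(-a_{ilj})\mathbf 1_l.$$

Each entry of $\mathcal G_{p_1}-\mathcal G_{p_2}$ thus has $2n$ zeros and a numerator of degree less than $2n$. The transfer matrices coincide, and by minimality the plants are similar. After this change of coordinates, (a) shows that the experiments are identical. The reference loop uses only the invariants (6), $T_p$ and $\mathcal Ox$, so the increments agree. ∎

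### 4.4 Proof of sufficiency in Theorem 1

**The update law.** Identify $\rho$ with $\lambda\rho$ in $\mathcal V\setminus\{0\}$, and let $\mathcal M$ be the product of this compact quotient with $[T_1,T_2]^2$. By Lemma 3(a), the experiments with $1\le|\rho|\le\lambda$ form a compact set. By Lemma 3(b), the increment divided by $|\rho|$ descends to a function on their image in $\mathcal M$. This function is continuous, because a continuous surjection between compact metric spaces is a quotient map.

Extend it to $\mathcal M$ by Tietze's theorem, approximate the extension within $\delta$ by a smooth function, and multiply by $|\rho|$. We obtain a map $\psi(\rho,h,h')$ that vanishes at $\rho=0$ and is globally Lipschitz in $\rho$, uniformly in $h,h'$. It differs from the increment of every experiment by at most $\delta|\rho|$.

Let $\xi$ store the last two samples of $(w,r,y)$, the previous held vector and the previous interval $h$. At a jump, the controller forms $\rho$, shifts these registers and sets

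$$q^+=q+\psi(\rho,h,\tau), \tag{16}$$

with $h$ and $\tau$ clipped to $[T_1,T_2]$. This defines a locally Lipschitz map $g$ that is independent of $p$, $d$ and $d_y$.

**Stability.** Let $Z_k$ be the deviation of the closed-loop state just after jump $k$, with the plant state written as $\mathcal Ox$ and with $h,\tau$ omitted. For $k\ge2$, the next record comes from a true experiment. Hence

$$Z_{k+1}=\mathbf f(p,h_k,Z_k)+\epsilon_k,\qquad|\epsilon_k|\le c_3\delta|Z_k|, \tag{17}$$

where $c_3$ is independent of $\delta$. Here $\mathbf f$ is the reference loop together with the registers and the filters, taken with $\delta=0$. The error $\epsilon_k$ collects the effect of the sum in (12) and the approximation error of $\psi$.

In $\mathbf f$, the reference loop drives the stable filters and the remaining registers, and receives nothing back from them. By Proposition 2 and $e^{-aT_1}<\gamma$, its trajectories decay uniformly at some rate $\gamma_1<\gamma$. Choose $\bar\gamma\in(\gamma_1,\gamma)$ and $K_1$ such that any $K_1$ steps of $\mathbf f$ multiply the norm by at most $\bar\gamma^{K_1}/2$.

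The map $\mathbf f$ is independent of $\delta$ and uniformly continuous on compact sets. So, for small $\delta$, any $K_1$ steps of (17) starting in $1\le|Z|\le\lambda$ multiply the norm by at most $\bar\gamma^{K_1}$. Scaling by powers of $\lambda$ extends this to all $Z$. Fix such a $\delta$.

The first two jumps, and each flow interval, amplify the deviation by a bounded factor. Let $\mathcal A$ be the set on which all deviations vanish and $h,\tau\in[0,T_2]$. The register $h$ lies in this interval after the first jump. The estimate of Theorem 1 follows. It implies GES because $t\le(j+1)T_2$. ∎

## 5. Example

Identify $\mathbb R^2$ with $\mathbb C$ and consider washout control of

$$\dot x=\mu x+u+d,\qquad y=x,\qquad|\mu|=1. \tag{18}$$

If the equilibrium were known, the gain $-2$ would stabilize all these plants in continuous time.

Assumption 1 holds. For known $\mu$, the held feedback $v=-(\mu+1)x$ gives $x^+=(1-\Gamma_h)x$, and

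$$|1-\Gamma_h|\le e^h-2h<1\quad\text{for }0<h\le1.$$

So Assumption 2 holds with $\gamma=1$ whenever $0<T_1\le T_2\le1$. Since $\det A=|\mu|^2=1$, Theorem 1 provides a washout controller for all such bounds. Both sampling and nonlinearity are indispensable here.

**Proposition 3.** *Consider the family (18).*

*(a) There is no locally Lipschitz finite-dimensional controller $\dot\xi=g(\xi,x)$, $u=k(\xi,x)$ such that, for all $\mu$ and $d$, some nonempty compact subset of $\{\mu x+d=0,\ u=0\}$ is globally asymptotically stable.*

*(b) For any sampling bounds and any filters, Problem 1 has no solution in which $g(\cdot,\tau)$ is linear for each $\tau$.*

*Proof.* We use the following classical fact. The loop $\mu\mapsto\operatorname{diag}(\mu,I)$ is not null-homotopic, even as a loop of continuous self-maps of the unit sphere. Indeed, it corresponds to a suspension of the Hopf map (Whitehead, 1942).

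(a) Suppose such a controller exists. Set $d=0$, and let $V_\mu$ be the closed-loop field and $\phi^t_\mu$ its flow. Orbits that are bounded on all of $\mathbb R$ lie in the stable set, so they have $x=0$ and $u=0$. They are therefore the same for all $\mu$. Let $\mathcal B$ be a product of balls in $x$ and $\xi$ whose interior contains the closure of their union.

The omega-limit set of $\mathcal B$ consists of such orbits. So, for each $\mu$, some integer $j$ satisfies $\phi_\mu^j(\mathcal B)\subset\operatorname{int}\mathcal B$. This property is open in $\mu$ and passes to multiples of $j$, so one $j$ serves all $\mu$.

The maps $(\mathrm{id}-\phi_\mu^t)/t$ for $0<t\le j$, and $\mathrm{id}-\sigma\phi_\mu^j$ for $0\le\sigma\le1$, have no zeros on $\partial\mathcal B$. They deform $-V_\mu$ to the identity, continuously in $\mu$. This is the classical flow homotopy, used for families by Kvalheim (2025).

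As in (4), $g(\xi,x)=0$ implies $k(\xi,x)=0$. So the deformations

$$(\mu x+\sigma k,\ g(\xi,x))\quad\text{and}\quad(\mu x,\ g(\xi,\sigma x))$$

have the same zeros as $V_\mu$. They join $V_\mu$ to $(\mu x,g(\xi,0))$. It follows that $-g(\cdot,0)$ has degree one, and by Hopf's degree theorem it can be deformed to the identity. Thus the loop $\operatorname{diag}(-\mu,I)$ is null-homotopic, a contradiction.

(b) Use the notation of Proposition 1. By GES, the linear map $f_\mu$ is Schur stable, so $I-\sigma f_\mu$ contracts the loop $I-f_\mu$ through invertible matrices.

All deformations in the proof of Proposition 1 are now linear, invertible and continuous in $\mu$. They show that, in the stable group $\pi_1(GL)=\mathbb Z/2$, the class of $I-f_\mu$ is the sum of the classes of $\boldsymbol\Gamma_\mu$ and $M_\mu$.

The matrix $\boldsymbol\Gamma_\mu$ is block triangular, and its only varying diagonal block is $(e^{\mu h}-1)/\mu$. The zeros of this function come in conjugate pairs, so its winding number is even. On the other hand, $M_\mu(x,y)=(\mu x,y-x)$ represents the nonzero class. This is a contradiction. ∎

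Part (b) shows in particular that no refinement of the linear design conditions of Giorgetti et al. (2025) can cover (18).

## 6. Conclusion

We considered compact families of minimal plants that are individually stabilizable under given sampling bounds. For these families, washout control by a continuous time-invariant sampled-data controller with analog filters and access to the timer is possible exactly when $\det A$ is nonzero and of constant sign. With $R_p$ in place of $A$, the same test decides set-point regulation. The example shows that the test is not sufficient for continuous-time controllers or for linear update laws.

We have not determined when the filters or the timer reading can be dispensed with. Quantitative bounds on overshoot and noise sensitivity also remain open.

## Appendix A

**Proof of Lemma 1.** Let $V_0(p,x)=|x|^2$ and

$$V_{j+1}(p,x)=|x|^2+\min_v\Big\{|v|^2+\gamma^{-2}\max_{h\in[T_1,T_2]}V_j(p,F_hx+G_hv)\Big\}.$$

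By induction, $V_j$ is continuous in $(p,x)$, and it is convex and positively homogeneous of degree two in $x$. The expression in braces is strictly convex and coercive in $v$. Its minimizer $\kappa_j(p,x)$ is therefore unique, continuous and homogeneous in $x$. Evaluating the finite-horizon cost along the strategy of Assumption 2 gives

$$|x|^2\le V_j(p,x)\le C_p|x|^2\quad\text{for all } j.$$

We use an estimate in the manner of Lincoln and Rantzer (2006). If $V_{j+1}\le(1+b)V_j$, then

$$V_{j+2}\le V_{j+1}+b\,(V_{j+1}-|x|^2)\le\big(1+b(1-1/C_p)\big)V_{j+1}.$$

Hence $V_{j+1}-V_j\le C_p^2(1-1/C_p)^j|x|^2$. For all $j$ beyond a threshold that depends only on $C_p$, and all $h\in[T_1,T_2]$, it follows that

$$\gamma^{-2}V_j(p,F_hx+G_h\kappa_j)\le V_j(p,x)-\tfrac12|x|^2-|\kappa_j|^2. \tag{19}$$

For plants $p'$ near $p$, the same functions $V_j(p,\cdot)$ and $\kappa_j(p,\cdot)$ satisfy (19) with $\frac14$ in place of $\frac12$. Summing along trajectories shows that we may take $C_{p'}=4C_p$. By compactness, one constant $C_*$ serves all plants, and hence so does one $j$.

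Set $\kappa=\kappa_j$. By (19), each step multiplies $V_j$ by at most

$$\gamma_0^2:=\gamma^2\Big(1-\frac1{2C_*}\Big).$$

The first step, whose input $v_0$ is arbitrary, affects only the constant $c$. ∎
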